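# SUFFICIENCY, DIMENSION, AND FINITE DE FINETTI THEOREMS

Claude

*Autonomous unpublished manuscript*

SUMMARY. This paper studies symmetric, recursively computable sufficient statistics on a Polish space, and the extreme points dominated by a given one. No continuity or linear structure is assumed. Let $D_n$ be $n$ times the chi-square information between one observation and the $n$-th statistic. If $D_n$ is ever finite, it decreases to an integer $d$, and the extreme points equivalent to the given one form a regular exponential family of dimension $d$. If observations can also be cancelled from the statistic, then the statistic is a sum in a locally compact abelian group. Suppose in addition that, for one $m$, the number $D_m$ exceeds the dimension by at most $\beta<1$ at every dominated extreme point. Then a finite de Finetti theorem holds with error $Ck/n$, uniformly over almost all values of the statistic. The constant depends only on $m$, $d$ and $\beta$, and there is no such constant when $\beta=1$.

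## 1. Introduction

Toss a coin $n$ times and report the number of heads. The report makes the first toss slightly more predictable: the chi-square distance between its conditional and unconditional laws has mean $1/n$. For the counts from a die with $c$ faces, the mean is $(c-1)/n$. In both cases the numerator is the number of parameters in de Finetti's representation. It will be shown that this is a general phenomenon, and that the same quantity governs the finite form of the representation.

Diaconis and Freedman (1984) represent the processes with given sufficient statistics as mixtures of extreme points. Their Remarks 2.3–2.5 leave three problems open. When are the extreme points an exponential family, for continuous data? When do they form a finite-dimensional manifold? Is there a general theory for sequences of finite length?

Much is known when the statistic is given in advance as a sum. Diaconis and Freedman (1990) find the extreme points for real sums with densities, and Ressel (1985) and Lauritzen (1988) treat sums in semigroups. Finite theorems for particular families are in Diaconis and Freedman (1980, 1987). The closest general result is Diaconis and Freedman (1988), for one-parameter exponential families under maximality, uniform smoothness and uniform fourth-moment assumptions; see also Zabell (1980). Versions of the Koopman–Pitman–Darmois theorem do derive the form of the statistic, but they assume that it is Euclidean and at least continuous; see Barndorff-Nielsen and Pedersen (1968) or Hipp (1974). In this paper the sum, the dimension, the moments and the smoothness are all conclusions. Only exchangeable systems are considered.

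A Polish space will mean a Borel subset of a complete separable metric space. Let $\Omega$ be Polish, and let $T_n$ be a Borel map from $\Omega^n$ to a Polish space $W_n$. The standing assumptions are:

$$T_n \text{ is symmetric in its arguments;}\tag{1.1}$$

$$T_n(x)=T_n(x') \ \text{ implies }\ T_{n+1}(x,y)=T_{n+1}(x',y).\tag{1.2}$$

For some results, *cancellation* is also needed:

$$T_{n+1}(x,y)=T_{n+1}(x',y)\ \text{ implies }\ T_n(x)=T_n(x').\tag{1.3}$$

Fix a probability $\mu$ on $\Omega$. Unless otherwise stated, $X_1,X_2,\dots$ are independent with law $\mu$. Let $\tau_n$ be the law of $T_n$, and let $\mathcal F_n$ be the $\sigma$-field generated by $T_n$ and the null sets. Let $Q_{n,t}$ be the conditional law of $X_1,\dots,X_n$ given $T_n=t$, and $Q^{(k)}_{n,t}$ its marginal on the first $k$ coordinates.

Let $\mathcal P$ be the set of probabilities $\nu\ll\mu$ such that, for every $n$, $Q_{n,t}$ is also the conditional law under $\nu^n$. Every exchangeable system of Diaconis and Freedman has this form when viewed from one of its extreme points $\mu^\infty$, and $\mathcal P$ lists the extreme points dominated by $\mu$. Other extreme points can depend on the choice of $Q_{n,t}$ on null sets, and are not considered.

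Call the system *dominated* if $Q^{(1)}_{m,t}\ll\mu$ for some $m$ and almost all $t$. Call a real Borel function $f$ *conserved* if
$$S_nf=f(X_1)+\dots+f(X_n)$$
is $\mathcal F_n$-measurable for every $n$. Let $V$ be the space of conserved functions in $L^2(\mu)$ with mean zero, and put $d=d(\mu)=\dim V$. Finally, let
$$D_n=D_n(\mu)=n\,E\int\Big(\frac{dQ^{(1)}_{n,T_n}}{d\mu}-1\Big)^2d\mu ,$$
with $D_n=\infty$ unless the density exists almost surely. The $L^2$ norm is written $\|\cdot\|$, and the variation norm $\|\cdot\|_1$.

**Theorem 1.1:** *Assume* (1.1–2). *Then $D_n$ is nonincreasing. Suppose $D_m<\infty$ for some $m$.*

(a) *The dimension $d$ is finite, and $D_n=d+O(1/n)$.*

(b) *Let $f=(f_1,\dots,f_d)$ be an orthonormal basis of $V$. The set $\Theta=\{\theta:\int e^{\theta\cdot f}d\mu<\infty\}$ is open in $R^d$. The members of $\mathcal P$ equivalent to $\mu$ are exactly the probabilities $\mu_\theta=c(\theta)e^{\theta\cdot f}\mu$, for $\theta\in\Theta$.*

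(c) *There are a constant $C$ and functions $\theta_n$ of $T_n$ such that*
$$E\,\|Q^{(k)}_{n,T_n}-\mu_{\theta_n}^k\|_1\le Ck/n\qquad\text{for } 1\le k\le n .$$

The next theorem identifies the statistic itself. Call a Borel set $A$ a *face* if $\mu(A)>0$ and the event $\{X_1,\dots,X_n\in A\}$ lies in $\mathcal F_n$ for every $n$.

**Theorem 1.2:** *Assume* (1.1–3). *The system is dominated iff there are a second countable locally compact abelian group $G$, a Borel map $h:\Omega\to G$, and a Borel set $\Omega_0$ of probability one, such that the sums $H_n(x)=h(x_1)+\dots+h(x_n)$ satisfy:*

(i) *for all $n$ and all $x,x'\in\Omega_0^n$, $\ T_n(x)=T_n(x')$ iff $H_n(x)=H_n(x')$;*

(ii) *some $H_n$ has a density relative to Haar measure.*

*In that case, $\mathcal P$ consists exactly of the probabilities*
$$c\,e^{\alpha(h(x))}\,1_A(x)\,\mu(dx),$$
*where $\alpha:G\to R$ is a continuous homomorphism and $A$ is a face. Up to a null set, every face is the inverse image under $h$ of a coset of an open subgroup.*

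Theorem 1.1(c) averages over the statistic. A finite de Finetti theorem must be uniform in the statistic, including its rare and boundary values. The main result obtains this uniformity from a condition at a single sample size.

**Theorem 1.3:** *Assume* (1.1–3) *and $d(\mu)<\infty$. Suppose that for some $m\ge2$ and some $\beta<1$,*
$$D_m(\nu)\le d(\nu)+\beta\qquad\text{for all }\nu\in\mathcal P.\tag{1.4}$$
*Then there is a constant $C$, depending only on $m$, $\beta$ and $d(\mu)$, with the following property. For $1\le k\le n$ and $\tau_n$-almost every $t$, there is a probability $\pi$ on $\mathcal P$ with*
$$\Big\|Q^{(k)}_{n,t}-\int\nu^k\,\pi(d\nu)\Big\|_1\le C\,\frac kn .$$
*The same conclusion holds for $\int Q^{(k)}_{n,t}\,\eta(dt)$, for every probability $\eta\ll\tau_n$.*

For coin tossing, $G$ is the integers and $D_m(\nu)=d(\nu)$ for every $\nu$. The order $k/n$ is already best possible there (Diaconis and Freedman, 1980).

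Several ideas in the proofs come from elsewhere.

- For real sums, the operator $B_n$ of Section 3 was studied by Dembo, Kagan and Shepp (2001) and by Johnson (2020). Johnson identifies its trace with chi-square information, shows that a spectral gap improves linearly in $n$, and deduces that all moments are finite. Lemma 3.2 extends his gap inequality to abstract statistics.
- Han and Niles-Weed (2024, 2026) use chi-square information and orthogonal expansions to obtain $k/n$ bounds for exchangeable sequences observed with noise. Lemma 3.4 is in the same spirit, but here the approximating laws must belong to $\mathcal P$.
- The test function in Lemma 3.3 is of the kind used for convolution tails by Foss and Korshunov (2007).
- Theorem 1.2 rests on the Mackey–Weil converse to Haar's theorem. Paterson (1977) has a related embedding theorem for semigroups with an invariant measure.

Section 2 gives examples. Sections 3, 4 and 5 prove the three theorems in order. The Fourier analysis needed for Theorem 1.3 is in Section 6.

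## 2. Examples and remarks

*Example 2.1:* Let $T_n$ be the sum of real or integer variables, and let $q(x\mid t)$ be the density of $X_1$ given $T_m=t$. Then
$$1+D_m/m=E\int q(x\mid x+X_2+\dots+X_m)\,dx ,$$
with a sum in the integer case. For the following families the inner integral is a constant.

| Family | $D_m$ |
|---|---|
| normal with known variance; Poisson | $m/(m-1)$ |
| geometric | $m/(m-2)$ |
| gamma with known shape $a$ | $ma/((m-1)a-1)$ |

The formulas hold when the denominators are positive. In each case $d=1$. The only proper face is $\{0\}$, in the two integer families, and there $D_m=d=0$. So (1.4) holds for large $m$. Shape $a=1/2$ covers normal scale mixtures.

*Example 2.2:* Let $\mu$ be standard normal on $R^p$, and let $T_n$ be the sum of the pairs $(x_i,x_ix_i^{\top})$. The group is connected, so $\mathcal P$ consists of the nonsingular normal laws. By affine invariance, $D_m$ is constant on $\mathcal P$. The analogue of the integral in Example 2.1 is a multiple of
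$$\int_{R^p}(1+|y|^2)^{-(m-p-2)/2}\,dy,$$
which is finite for $m>2p+2$. Theorem 1.1(a) now gives (1.4) for large $m$.

*Example 2.3:* Suppose $\mu$ satisfies the hypotheses of Theorem 1.3. Let $b$ be any Borel probability density with $1/M\le b\le M$. Then $b\mu$ satisfies the hypotheses too, with a larger $m$; see Lemma 3.5. For instance, the uniform $k/n$ theorem holds for the family of densities proportional to
$$b(x)\exp(\xi\cdot x-x^{\top}\Sigma^{-1}x/2)$$
on $R^p$. The function $b$ may be arbitrarily rough, and the constant depends only on $p$ and $M$.

*Example 2.4: The threshold $\beta<1$ is sharp.* Let $\mu$ be uniform on $\{0,1,L\}$, and let $T_n$ be the sum. The members of $\mathcal P$ are $\delta_0$, $\delta_L$, and the laws proportional to $(1,z,z^L)$ with $z>0$. On three points $D_m\le2$, so (1.4) holds with $\beta=1$, for every $m$ and $L$.

Take $n<L$ even and $t=nL/2$. Under $Q_{n,t}$ the value $1$ never occurs, and $(X_1,X_2)=(0,L)$ has probability at least $1/4$. But $\nu(0)\nu(L)\le\nu(1)$ for all $\nu\in\mathcal P$. So $Q^{(2)}_{n,t}$ is at distance at least $1/4$ from every mixture. Since $L$ and $n$ can be large, no constant depending only on $m$ and $d$ will do.

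*Example 2.5: Cancellation cannot be dropped from Theorem 1.3.* Let $\mu(j)=2^{-j}$ for $j\ge1$. Put $T_n=j$ if $x_1=\dots=x_n=j\ge n$, and $T_n=0$ otherwise. Then (1.1–2) hold, and $\mathcal P=\{\mu\}$. Also $D_n\to0$, because
$$1+D_n/n\le \frac1{\tau_n(0)}+\sum_{j\ge n}2^{-j(n-1)} .$$
So (1.4) holds. However, $Q^{(1)}_{n,n}=\delta_n$ is far from $\mu$.

*Remark 2.1:* The group in Theorem 1.2 has an open subgroup which is the product of a Euclidean space and a compact group. So there are a countable partition of $\Omega$ and a finite-dimensional statistic $u$ such that each positive density in $\mathcal P$ has the form $\exp(\theta\cdot u(x)+c_j)$ on the $j$-th cell. Thus infinite dimension can come only from discrete statistics, as it does in the zeta example of Diaconis and Freedman (1984).

This conclusion holds for every dominated system, even without cancellation. Indeed, take $f_1,f_2,\dots$ dense in probability among the conserved functions, and replace $T_n$ by $(S_nf_1,S_nf_2,\dots)$. The new system is dominated, satisfies (1.3), and has the same conserved functions.

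*Remark 2.2:* Under the other hypotheses of Theorem 1.3, condition (1.4) holds for some $m$ and $\beta<1$ iff $D_n(\nu)\to d(\nu)$ uniformly on $\mathcal P$; see Lemma 3.2(c). It is not claimed to be necessary for the variation bound. The maximum of uniform variables, for instance, is not dominated and lies outside the present theory.

## 3. Statistics with finite information

This section assumes only (1.1–2). The following consequence of the saturation theorem of Blackwell (1956) is used repeatedly.

> (3.1) Let $u$ and $v$ be Borel maps from one Polish space into others. If $v$ is constant on the fibers of $u$, then $v$ is a Borel function of $u$.

Thus $T_{n+j}(x,y)$ is a Borel function of $T_n(x)$ and $T_j(y)$. In particular, if $\psi$ is integrable and $\mathcal F_n$-measurable, then $E(\psi\mid X_1,\dots,X_m)$ is $\mathcal F_m$-measurable for $m\le n$.

The first lemma puts standard facts into the present notation.

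**Lemma 3.1:** (a) *A probability $r\mu$ lies in $\mathcal P$ iff $r(X_1)\cdots r(X_n)$ is $\mathcal F_n$-measurable for every $n$.*

(b) *Suppose the system is dominated. Let $P$ be a probability on $\Omega^\infty$ under which, for every $n$, the conditional laws are $Q_{n,t}$ and the law of $T_n$ is absolutely continuous relative to $\tau_n$. Then $P$ is a mixture of the $\nu^\infty$ with $\nu\in\mathcal P$.*

*Proof:* Part (a) is the factorization criterion.

In (b), the density of the first $N$ variables relative to $\mu^N$ is a function of $T_N$. So $P$ is exchangeable, and $Q_{n,T_n}$ is the law of $X_1,\dots,X_n$ given $T_n,X_{n+1},X_{n+2},\dots$. The de Finetti directing measure $\nu$ is tail measurable, so almost surely $\nu^n$ has the conditional laws $Q_{n,t}$. Almost surely, too, $\nu$ is an average of laws $Q^{(1)}_{m,t}$ which are absolutely continuous relative to $\mu$. □

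A symmetric $\psi\in L^2(\mu^n)$ has the orthogonal Hoeffding expansion $\psi=\psi_0+\dots+\psi_n$. Here $\psi_j$ is the sum, over sets of $j$ coordinates, of one kernel which has mean zero in each variable. Write $\psi_{\ge2}=\psi_2+\dots+\psi_n$. Conditioning on $X_1,\dots,X_k$ keeps the same kernels, and multiplies $\|\psi_j\|^2$ by $\binom kj/\binom nj$. This factor is $k/n$ for $j=1$, and at most $k(k-1)/(n(n-1))$ for $j\ge2$.

Let $L^2_0$ be the space of mean-zero functions in $L^2(\mu)$. The map $J_ng=S_ng/\sqrt n$ is an isometry on $L^2_0$. Let $E_n$ be conditional expectation given $T_n$, and put
$$B_n=J_n^*E_nJ_n .$$
Then $0\le B_n\le I$, and $B_ng=g$ iff $S_ng$ is $\mathcal F_n$-measurable. The kernel of $g\mapsto E_ng(X_1)$, when there is one, is the conditional density of $X_1$. So the formula for the Hilbert–Schmidt norm gives
$$\operatorname{trace}B_n=D_n ,$$
whether finite or infinite.

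Let $\Pi$ be the projection onto $V$, and put $\beta_m=\|B_m-\Pi\|$. If $D_m<\infty$, then $\beta_m\le D_m-d$. Write $g^\perp$ for the part of $g$ orthogonal to $V$ and the constants.

**Lemma 3.2:** (a) *The operators $B_n$ decrease, and converge strongly to $\Pi$.*

(b) *Let $2\le m\le n$ and $\beta_m<1$. If $\psi\in L^2$ is $\mathcal F_n$-measurable and $\psi_1=J_ng$, then*
$$\|g^\perp\|^2\le\frac{m-1}{(n-1)(1-\beta_m)}\,\|\psi_{\ge2}\|^2 .$$

(c) *If also $D_m<\infty$, then*
$$D_n-d\le\frac{m-1}{(n-1)(1-\beta_m)^2}\,(D_m-d).$$

*Proof:* Let $1\le m\le n$ with $n\ge2$, and put $\kappa=(m-1)/(n-1)$. Let $\psi\in L^2$ be $\mathcal F_n$-measurable with mean zero and $\psi_1=J_ng$. The function
$$\phi=\sqrt{n/m}\;E(\psi\mid X_1,\dots,X_m)$$
is $\mathcal F_m$-measurable, and
$$\phi=J_mg+\phi_{\ge2},\qquad \|\phi_{\ge2}\|^2\le\kappa\|\psi_{\ge2}\|^2,\qquad\|\phi\|\le\|\psi\| .$$
The squared distance from $J_mg$ to the $\mathcal F_m$-measurable functions is $\langle g,(I-B_m)g\rangle$. Hence
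$$\langle g,(I-B_m)g\rangle\le\kappa\|\psi_{\ge2}\|^2,\tag{3.2}$$
which proves (b). Moreover, for every $u\in L^2_0$,
$$\langle u,g\rangle=\langle E_mJ_mu,\phi\rangle=\langle B_mu,g\rangle+\langle E_mJ_mu,\phi_{\ge2}\rangle.\tag{3.3}$$

Now take $\psi=E_nJ_nv$, so that $g=B_nv$ and $\|\psi\|^2=\langle v,B_nv\rangle$. With $u=v$, the first equality in (3.3) gives $\|\psi\|^2\le\langle v,B_mv\rangle^{1/2}\|\psi\|$. So $B_n\le B_m$, and $B_n$ has a strong limit $B$. Letting $n\to\infty$ in (3.2) gives $B_mBv=Bv$ for every $m$. Thus $B$ is self-adjoint, has range in $V$, and is the identity on $V$. This proves (a).

For (c), take $v\perp V$ and $u=(I-B_m)^{-1}v$, the inverse being taken on $V^\perp$. Then (3.3) gives
$$\langle v,B_nv\rangle\le\kappa\langle u,B_mu\rangle\le\kappa(1-\beta_m)^{-2}\langle v,B_mv\rangle .$$
Sum over an orthonormal basis of $V^\perp$. □

**Lemma 3.3:** *Suppose $D_m(\mu)<\infty$, and let $\nu\in\mathcal P$ be equivalent to $\mu$. If $f$ is conserved, then $\int e^{\delta|f|}d\nu<\infty$ for some $\delta>0$.*

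*Proof:* Take $m\ge2$. The first step is to show that $g\mapsto E_\nu(g(X_1)\mid T_m)$ is compact on $L^2(\nu)$. For $u\in L^2(\mu^{m-1})$, define an operator on $L^2(\mu)$ by
$$\Lambda_ug=E_m[g(X_1)u(X_2,\dots,X_m)] .$$
Its norm is at most $\|u\|$. If $u$ is bounded, its kernel is bounded by a multiple of the kernel of $\Lambda_1$, so it is Hilbert–Schmidt. By approximation, every $\Lambda_u$ is compact.

Write $\nu=r\mu$. Put $u=\prod_{i=2}^m r(X_i)^{1/2}$ and $R=r(X_1)^{1/2}u$. Since $R$ is $\mathcal F_m$-measurable,
$$R\cdot E_\nu(g(X_1)\mid T_m)=\Lambda_u(g\sqrt r).$$
Multiplication by $\sqrt r$ and by $R$ are unitary maps from the $\nu$-spaces to the $\mu$-spaces. This completes the first step.

Now work under $\nu$, and suppose $f$ has no exponential moment. For each $\delta>0$, choose $L$ so that
$$w(y)=\exp(\delta\min(|y|,L))$$
satisfies $\|w(f)\|=2$. Clearly
$$w(y)e^{-\delta|z|}\le w(y+z)\le w(y)w(z),$$
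so $\|w(S_mf)\|\le2^m$. As $\delta\to0$, both $w(f)$ and $w(S_mf)$ tend to $1$ pointwise, and hence weakly in $L^2$. By compactness, $E(w(f(X_1))\mid T_m)\to1$ in norm. Therefore
$$E[w(f(X_1))\,w(S_mf)]\to1 .$$
But this expectation is at least $4(Ee^{-\delta|f|})^{m-1}$, which tends to $4$. □

The next lemma turns a crude bound for $N$ coordinates into a sharp bound for $k$ coordinates.

**Lemma 3.4:** *Suppose $d<\infty$, $2\le m\le N$ and $\beta_m\le\beta<1$. Let $f$ be an orthonormal basis of $V$. Let $w\in L^2(\mu^N)$ be an $\mathcal F_N$-measurable probability density, and put $\theta=E[wf(X_1)]$. Then for $k\le N$,*
$$\|E(w\mid X_1,\dots,X_k)-1-\theta\cdot S_kf\|\le C(m,\beta)\,\frac kN\,\|w\| .$$

*Proof:* Write $w_1=J_Ng$. Then $\Pi g/\sqrt N=\theta\cdot f$. So the square of the left side is at most $(k/N)\|g^\perp\|^2+(k/N)^2\|w\|^2$. By Lemma 3.2(b), $\|g^\perp\|^2\le C\|w\|^2/N$. □

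*Proof of Theorem 1.1:* Monotonicity follows from Lemma 3.2(a).

*Part* (a). If $D_m<\infty$, dominated convergence for traces gives $D_n\downarrow d$. Increase $m$ until $m\ge2$ and $D_m<d+1$. Then Lemma 3.2(c) gives the rate.

*Part* (b). By Lemma 3.3, every conserved function is in $L^2$, and so is an affine function of $f$. By Lemma 3.1(a), a positive density $r$ gives a member of $\mathcal P$ iff $\log r$ is conserved. This identifies the family. Lemma 3.3 applied to $\mu_\theta$, together with Hölder's inequality, shows that each $\theta\in\Theta$ is an interior point.

*Part* (c). Put $D=d+1$ and $N=\lfloor n/(12mD)\rfloor$. It is enough to treat $N\ge m$ and $k\le N$, for otherwise $k/n$ is bounded below.

For $j\le N$, put $X_1,\dots,X_j$ into $j$ disjoint blocks of size $b=\lfloor n/j\rfloor$, one in each block. Here $b\ge\max(m,n/(2j))$. Then $T_n$ is a function of the $j$ block statistics and the unused variables. So, for an orthonormal basis $(g_i)$ of $L^2_0$,
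$$\sum_{i_1,\dots,i_j}\big\|E_n[g_{i_1}(X_1)\cdots g_{i_j}(X_j)]\big\|^2\le(D_b/b)^j\le(2Dj/n)^j .$$
Sum over all subsets of the first $N$ coordinates. It follows that $Q^{(N)}_{n,t}$ has a density $w_t$ relative to $\mu^N$, with
$$E\|w_{T_n}\|^2\le1+\sum_{j=1}^N\binom Nj(2Dj/n)^j\le\sum_{j\ge0}(2eDN/n)^j\le2 .$$
Given $T_N$, the first $N$ variables are independent of $T_n$. So $w_t$ is $\mathcal F_N$-measurable for almost all $t$. By symmetry, Lemma 3.4 applies with $\theta=\bar f=S_nf/n$.

Choose $\delta$ so that $\Theta$ contains the ball of radius $3\delta$. Let $\theta_n=\bar f$ if $|\bar f|\le\delta$, and $\theta_n=0$ otherwise. For $|\theta|\le\delta$, the density of $\mu_\theta$ is $1+\theta\cdot f+O(|\theta|^2)$ in $L^2$. Expanding the product, the density of $\mu_\theta^k$ is $1+\theta\cdot S_kf+O(k|\theta|^2)$ in $L^2$, provided $k|\theta|^2\le\delta^2$. Hence
$$\|Q^{(k)}_{n,T_n}-\mu_{\theta_n}^k\|_1\le C(k/n)\|w_{T_n}\|+Ck|\bar f|^2 ,$$
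the inequality being trivial when $k|\bar f|^2>\delta^2$. Finally, $E|\bar f|^2=d/n$. □

The last lemma justifies Example 2.3. The argument is of the type used by Holley and Stroock (1987).

**Lemma 3.5:** *Suppose* (1.4) *holds with $\beta<1$, and $d(\nu)\le d<\infty$ on $\mathcal P$. Let $b$ be a probability density with $1/M\le b\le M$. Then $b\mu$ satisfies* (1.4) *with $\beta$ replaced by $1/2$, and with $m$ replaced by a number depending only on $m,\beta,d,M$.*

*Proof:* By Lemma 3.1(a), the new family consists of the laws $\nu'=b\nu/\int b\,d\nu$ with $\nu\in\mathcal P$. The laws $\nu$ and $\nu'$ have the same conserved functions, and $d(\nu')=d(\nu)$. The density of $\nu'^m$ relative to $\nu^m$ lies between $M^{-2m}$ and $M^{2m}$. So $D_m(\nu')$ is bounded in terms of $m,d,M$.

Now $1-\beta_m$ is the largest $c\le1$ such that, for all $g\in L^2$,
$$\operatorname{dist}(S_mg,\,L^2(\mathcal F_m))^2\ge c\,m\,\operatorname{dist}(g,\,R\oplus V)^2 .$$
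Both distances change by bounded factors in passing from $\nu$ to $\nu'$. So $\beta_m(\nu')$ is bounded away from $1$. Apply Lemma 3.2(c). □

The bound on $d(\nu)$ is automatic under the hypotheses of Theorem 1.3; see Section 5.

## 4. Statistics which are sums in a group

This section proves Theorem 1.2. It uses Theorem 7.1 of Mackey (1957):

> Let $G$ be a group with an analytic Borel structure for which the group operations are Borel. Suppose $G$ carries a nonzero finite measure $\lambda$ whose null sets are invariant under translation. Then $G$ has a second countable locally compact group topology which generates its Borel structure, and $\lambda$ is equivalent to Haar measure.

Domination at $m$ says that the law of $(X_1,T_m)$ is absolutely continuous relative to the product of its marginals. It persists when $m$ is increased, so take $m\ge2$.

**Proposition 4.1:** *Assume* (1.1–3) *and domination at $m$. Then there are $G,h,\Omega_0$ satisfying* (i), *such that $H_n$ has a Haar density for all $n\ge m$, and*
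$$h(X_1)\text{ is not almost surely in one coset of a proper closed subgroup.}\tag{4.1}$$

*Proof:* Choose a Borel set $\Omega_0$ of probability one such that, for $x\in\Omega_0$, the law of $T_m(x,X_2,\dots,X_m)$ is absolutely continuous relative to $\tau_m$. Let $\mathcal S_n=T_n(\Omega_0^n)$, and let $\mathcal S$ be the disjoint union of these sets. The rule
$$T_n(x)+T_j(y)=T_{n+j}(x,y)$$
makes $\mathcal S$ a commutative semigroup with cancellation. So $\mathcal S$ embeds in its group of differences. Adding one observation at a time gives
$$\text{law}(s+T_n)\ll\tau_{n+j}\qquad\text{for } s\in\mathcal S_j,\ n\ge m.\tag{4.2}$$

Let $G$ be the group of differences $s-s'$, with $s$ and $s'$ in the same $\mathcal S_j$. Let $Z$ be the disjoint union of the spaces $\Omega_0^j\times\Omega_0^j$. For $z=(x,x')\in Z$, write $[z]=T_j(x)-T_j(x')$.

The main point is to give $G$ an analytic Borel structure. Put $\tau=\sum2^{-n}\tau_n$. The analytic set $\mathcal S$ contains a Borel set $W$ which carries $\tau$. The set
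$$\{(z,t,t')\in Z\times W\times W:\ t+T_j(x)=t'+T_j(x')\}$$
is Borel, and it contains at most one $t'$ for each $(z,t)$. By the Lusin–Souslin theorem, it is the graph of a Borel function $t'(z,t)$ with Borel domain.

Restrict $\tau$ to the $z$-section of this domain, and let $\kappa_z$ be its image under $t\mapsto(t,t'(z,t))$. Then $z\mapsto\kappa_z$ is Borel, $\kappa_z$ depends only on $[z]$, and $\kappa_z$ is carried by $\{t'-t=[z]\}$. Moreover, $\kappa_z\ne0$. Indeed, by (4.2), the random points $t=T_j(x')+T_m$ and $t'=T_j(x)+T_m$ lie in $W$ almost surely, and the law of $t$ is absolutely continuous relative to $\tau$.

So $\kappa_z=\kappa_{z'}$ iff $[z]=[z']$. This identifies $G$ with the analytic set $\{\kappa_z:z\in Z\}$ in the space of subprobabilities on $W\times W$. Subtraction in $G$ lifts to concatenation in $Z$, so it is Borel by (3.1).

Let $T_n'$ be an independent copy of $T_n$, and put
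$$\lambda=\sum_{n\ge m}2^{-n}\,\text{law}(T_n-T_n').$$
By (4.2), every translate of $\lambda$ is absolutely continuous relative to $\lambda$. So Mackey's theorem applies. Fix $x_0\in\Omega_0$. Put $h(x)=T_1(x)-T_1(x_0)$ on $\Omega_0$, and $h=0$ elsewhere. Then (i) holds. A closed subgroup violating (4.1) would carry $\lambda$, and so would equal $G$.

Finally, let $F$ be Haar null and $n\ge m$. The law of $H_m-H_m'$ is absolutely continuous, and hence so is the law of $H_{n+m}-H'_m$. Thus there is an $x\in\Omega_0^m$ for which the event $H_{n+m}\in F+H_m(x)$ has probability zero. By (4.2), the event $H_n\in F$ has probability zero. □

**Lemma 4.1:** *Assume* (i) *and* (ii). *Then the system is dominated. If $\nu\in\mathcal P$ and $f$ is conserved relative to $\nu$, then $f=c+\alpha\circ h$ $\nu$-almost everywhere, for a constant $c$ and a continuous homomorphism $\alpha:G\to R$. Faces have the form stated in Theorem 1.2.*

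*Proof:* By (3.1), $T_n$ may be replaced by $H_n$. Suppose $H_l$ has a Haar density. Then so does $H_n$ for $n\ge l$, under $\nu$ as well as under $\mu$. So, under $\nu$, the pair $(X_{n+1},H_{n+1})$ has a density relative to the product of $\nu$ and Haar measure. It is therefore absolutely continuous relative to the product of its marginals. The case $\nu=\mu$ gives domination.

Work under $\nu$, and write $S_nf=F_n(H_n)$ almost surely. There is a Borel set $\Omega_1$ of $\nu$-probability one such that, for $x\in\Omega_1$ and $n\ge l$,
$$\text{law}(H_n+h(x))\ll\text{law}(H_{n+1}),\qquad F_{n+1}(H_n+h(x))=F_n(H_n)+f(x)\ \text{ a.s.}\tag{4.3}$$
By induction, for every $x\in\Omega_1^j$,
$$F_{l+j}(H_l+H_j(x))=F_l(H_l)+S_jf(x)\quad\text{a.s.}$$
So $H_j(x)$ determines $S_jf(x)$ everywhere on $\Omega_1^j$. Therefore
$$\alpha(H_j(x)-H_j(x'))=S_jf(x)-S_jf(x')$$
defines a homomorphism on the group $G_1$ of all such differences. It is Borel by (3.1).

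The group $G_1$ is analytic and has positive Haar measure. So it is open, and the measurable homomorphism $\alpha$ is continuous. Since $R$ is divisible, $\alpha$ extends to a homomorphism on $G$. The extension is continuous because $G_1$ is open. Taking $j=1$ gives $f=c+\alpha\circ h$ on $\Omega_1$.

Now let $A$ be a face, and use the construction above with $\nu=\mu(\cdot\mid A)$ and $f=0$. Fix $x_1\in\Omega_1$, so that $h(\Omega_1)\subset h(x_1)+G_1$. Choose Borel sets $A_n\subset G$ with $\{X_1,\dots,X_n\in A\}=\{H_n\in A_n\}$, up to $\mu^n$-null sets. For $\mu$-almost every $x\notin A$ and all $n$, we have $h(x)+H_n\notin A_{n+1}$ almost surely, under $\mu$ and hence under $\nu$.

Suppose such an $x$ had $h(x)\in h(x_1)+G_1$. Then
$$h(x)+H_j(y')=h(x_1)+H_j(y)\qquad\text{for some } y,y'\in\Omega_1^j .$$
Add $H_l$, sampled from $\nu$, to both sides. By (4.3), the left side almost surely avoids $A_{j+l+1}$, while the right side almost surely lies in it. This contradiction shows that $A=h^{-1}(h(x_1)+G_1)$, up to a null set. □

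*Proof of Theorem 1.2:* Only the description of $\mathcal P$ remains. The stated laws belong to $\mathcal P$ by Lemma 3.1(a). Conversely, if $\nu=r\mu\in\mathcal P$, the same lemma shows that $\{r>0\}$ is a face and that $\log r$ is conserved relative to $\nu$. Apply Lemma 4.1. □

## 5. The finite theorem

In this section and the next, constants depend only on $m$, $d$ and $\beta$. Call $t\in G$ *central* for a sample of size $n$ if $\alpha(t)=nE\alpha(h(X_1))$ for every continuous homomorphism $\alpha:G\to R$.

Theorem 1.3 is a consequence of the following proposition. It says that either the density of the sum is nearly maximal at its center, or the statistic keeps an exact count of some rare event.

**Proposition 5.1:** *Suppose $d<\infty$ and $D_m\le d+\beta$, with $m\ge2$ and $\beta<1$. Let $G,h$ have the properties in Proposition 4.1. There is a constant $K$ such that $H_j$ has a continuous density $p_j$ for $j\ge K/2$, and such that for each $n\ge K$, at least one of the following holds.*

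(a) *For every central $t$ and every $j\ge n/2$, $\ \sup p_j\le Kp_n(t)$.*

(b) *There is a nonconstant conserved function $Y$, with values in $\{0,1,2,\dots\}$ almost surely, such that $EY\le K/n$.*

The proof is deferred to Section 6.

*Proof of Theorem 1.3:* Since $D_m(\mu)<\infty$, the system is dominated at $m$. Take $G,h$ from Proposition 4.1, and identify $T_n$ with $H_n$. By Lemmas 3.3 and 4.1, and by (4.1), the map
$$\alpha\mapsto\alpha\circ h-E(\alpha\circ h)\tag{5.1}$$
is a linear bijection from the continuous homomorphisms onto $V$. Conserved functions will always be taken in the form $c+\alpha\circ h$.

Lemma 4.1 also shows that $d(\nu)\le d$ for $\nu\in\mathcal P$. The inequality is strict if some nonconstant conserved function is constant under $\nu$. The hypotheses of the theorem persist when $\mu$ is replaced by $\nu$. So the proof can go by induction on $d$.

Assume $n\ge n_0$ and $k\le n/4$, where $n_0$ is a large constant; the other cases are trivial. Let $\Delta$ denote the distance in $L^1(\mu^k)$ to the convex hull of $\{\nu^k:\nu\in\mathcal P\}$. It is enough to prove $\Delta(Q^{(k)}_{n,t})\le Ck/n$ for almost all $t$. The assertion about $\eta$ then follows by Jensen's inequality, because $\Delta$ is convex and continuous.

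Put $N=\lfloor n/2\rfloor$. For almost every $t$,
$$Q^{(N)}_{n,t}=\frac{p_{n-N}(t-H_N)}{p_n(t)}\,\mu^N.\tag{5.2}$$
Tilting $\mu$ to $\mu_\theta$ multiplies $p_j(z)$ by a factor $c^je^{\alpha(z)}$. So the right side of (5.2) is unchanged when $\mu$ and the $p_j$ are replaced by their tilts. This holds for all $\theta$ at once.

Let $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_d)$ be a basis of the homomorphisms. By symmetry, the mean of $\boldsymbol\alpha(h(X_1))$ under $Q_{n,t}$ is $\boldsymbol\alpha(t)/n$, for almost every $t$. Let $\mathcal K\subset R^d$ be the closed convex hull of the support of $\boldsymbol\alpha(h(X_1))$. It has nonempty interior, and it contains $\boldsymbol\alpha(t)/n$ for almost every $t$.

*Interior values.* Suppose $\boldsymbol\alpha(t)/n$ is interior to $\mathcal K$. When the natural parameter space of a minimal exponential family is open, its means fill the interior of the convex support (Barndorff-Nielsen, 1978, Theorems 8.2 and 9.2). So, by Theorem 1.1(b), $t$ is central for some $\mu_\theta$. Apply Proposition 5.1 to $\mu_\theta$.

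If (a) holds, then $Q^{(N)}_{n,t}$ has an $\mathcal F_N$-measurable density relative to $\mu_\theta^N$, bounded by $K$. Conserved functions of $X_1$ have the same mean under the two laws. Lemma 3.4, applied to $\mu_\theta$, then gives
$$\|Q^{(k)}_{n,t}-\mu_\theta^k\|_1\le Ck/n .$$
When $d=0$ no other case occurs, and this starts the induction.

If (b) holds, then on $\{H_n=t\}$ we have $S_nY=n\int Y\,d\mu_\theta\le K$. So at most $K$ of the $Y(X_i)$ are nonzero. Only countably many functions $Y$ can occur, so null sets cause no trouble. Indeed, the integer-valued conserved functions form a closed subgroup of a finite-dimensional space, and this subgroup contains no line.

*Boundary values.* By the structure theorem for locally compact abelian groups, $G$ has an open subgroup which is the product of a Euclidean space and a compact group. There are countably many cosets. The map $\boldsymbol\alpha/n$ takes each coset onto a flat in $R^d$. It takes the part of $\tau_n$ on that coset to a measure which is absolutely continuous on the flat.

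If the flat meets the interior of $\mathcal K$, it meets the boundary in a null set. Otherwise, the flat lies in a hyperplane missing the interior. That hyperplane gives a nonconstant conserved $Y\ge0$ such that $S_nY=0$ whenever $H_n$ is in the coset.

*Passing to a face.* Up to a null set, the values of $t$ not yet settled are covered by countably many Borel sets $F$ of the following kind. There is a nonconstant conserved $Y\ge0$ such that, almost surely on $\{H_n\in F\}$, the set $I=\{i\le n:Y(X_i)\ne0\}$ has at most $K$ elements.

Fix such an $F$ of positive measure, and let $A=\{Y=0\}$. Since $n>K$, we have $\mu(A)>0$. The set $A$ is a face, because all the observations lie in $A$ iff the sum of their $Y$-values is zero. So $\nu=\mu(\cdot\mid A)$ belongs to $\mathcal P$, and $d(\nu)<d$.

Condition on $H_n$, on $I$, and on the $X_i$ with $i\in I$. The remaining variables are then distributed as a sample of size $n-|I|$ from $\nu$, given its sum. Suppose that $|I|\le K$ and that $I$ misses $\{1,\dots,k\}$. By induction, the conditional law of $X_1,\dots,X_k$ almost surely satisfies $\Delta\le Ck/(n-K)$. This law is absolutely continuous, because $n-K-k\ge m$.

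Given $H_n=t\in F$, the set $I$ meets $\{1,\dots,k\}$ with probability at most $Kk/n$, by symmetry. Averaging gives
$$\Delta(Q^{(k)}_{n,t})\le\frac{Ck}{n-K}+\frac{2Kk}{n}$$
for almost all $t\in F$. This completes the induction. □

## 6. Mathematical appendix

This section proves Proposition 5.1, whose hypotheses are in force throughout. In particular, $\beta_m\le\beta$. Conserved functions have all moments, by Lemma 3.3, and (5.1) is a bijection. The two cases of the proposition are distinguished by the maximal skewness:
$$s=\max\{Ef^3:f\in V,\ \|f\|\le1\},\qquad\sigma=1+s .$$

Let $\hat G$ be the dual group. A character $\gamma$ is identified with the function $\gamma\circ h$ on $\Omega$. Put
$$a(\gamma)=E\gamma,\qquad\rho(\gamma)=(1-|a(\gamma)|^2)^{1/2},\qquad U_r=\{\gamma:\rho(\gamma)\le r\}.$$
Thus $\rho(\gamma)$ is the $L^2$ distance from $\gamma$ to the constants. It is continuous, and by (4.1) it vanishes only at the identity. For $g\in V$, there is a unique character $\gamma_g$ which is a constant multiple of $e^{ig}$. The map $g\mapsto\gamma_g$ is a continuous homomorphism.

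**Lemma 6.1:** (a) *For $f,g\in V$, $\ \|(fg)^\perp\|\le C\|f\|\|g\|$ and $\|fg\|\le C\sigma\|f\|\|g\|$.*

(b) *Suppose $\rho=\rho(\gamma)\le1/\sqrt2$, and put $u=\gamma/a(\gamma)-1$. Then $|u|\le3$ and $u=v+u^\perp$, where*
$$v\in V+iV,\qquad\|v\|\le\|u\|\le\sqrt2\rho,\qquad\|u^\perp\|\le C\rho^2 .$$

*Proof:* Use Lemma 3.2(b) with $n=m$; it extends to complex functions by taking real and imaginary parts.

For (a), take $\psi=S_mf\cdot S_mg$. Its first kernel is $fg-E(fg)$, and $\psi_{\ge2}=\sum_{i\ne j}f(X_i)g(X_j)$. This gives the first bound. Polarization of the cubic form $Ef^3$ shows that the component of $fg$ in $V$ has norm at most $Cs\|f\|\|g\|$. This gives the second bound.

For (b), take $\psi=\prod_{i\le m}(1+u(X_i))$. Its first kernel is $u$, and $\|\psi_{\ge2}\|^2\le2^m\|u\|^4$. □

**Lemma 6.2:** *There is a constant $c_0>0$ such that, if $\rho(\gamma)\le c_0/\sigma$, then $\gamma=\gamma_g$ for some $g\in V$ with $\|g\|\le3\rho(\gamma)$.*

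*Proof:* The idea is Newton's method. Take $u,v$ as in Lemma 6.1(b). Since $|1+u|$ is constant, so is $2\operatorname{Re}u+|u|^2$. Thus, for a unit vector $f\in V$,
$$2|\langle f,\operatorname{Re}v\rangle|=\big|E(f|u|^2)\big|\le\|fv\|\,\|u\|+3\|u^\perp\|\le C\sigma\rho^2 .$$
Put $g_1=\operatorname{Im}v$. Then $\|g_1\|\le\sqrt2\rho$ and $\|u-ig_1\|\le C\sigma\rho^2$. Also
$$\|e^{ig_1}-1-ig_1\|\le\|g_1^2\|/2\le C\sigma\rho^2 .$$
So, if $c_0$ is small,
$$\rho(\gamma/\gamma_{g_1})\le\|1+u-e^{ig_1}\|\le C\sigma\rho^2\le\rho/2 .$$
Repeat with $\gamma/\gamma_{g_1}$ in place of $\gamma$, and continue. The sum $g=g_1+g_2+\cdots$ has norm at most $2\sqrt2\rho$, and $\rho(\gamma/\gamma_g)=0$. □

The next lemma shows that large skewness forces an exactly conserved count.

**Lemma 6.3:** *There is a constant $s_0$ such that, if $s\ge s_0$, there is a nonconstant conserved $Y$ with values in $\{0,1,2,\dots\}$ and $EY\le2/s^2$.*

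*Proof:* Let the unit vector $f\in V$ attain the maximum $s$. By Lagrange multipliers, the component of $f^2$ in $V$ is $sf$. So Lemma 6.1(a) gives $\|f^2-sf-1\|\le C$.

Let $r_-<0<r_+$ be the roots of $r^2-sr-1$. Put $L=r_+-r_-=\sqrt{s^2+4}$ and $y=(f-r_-)/L$. Then
$$\|y(y-1)\|\le C/s^2,\qquad\|y\|=1/s+O(s^{-3}).$$
With $A=\{y>1/2\}$, we have $|y-1_A|\le2|y(y-1)|$ pointwise. Hence
$$\|y-1_A\|\le C/s^2,\qquad\mu(A)=s^{-2}(1+O(1/s)).$$

The character $\gamma_{2\pi f/L}$ is a constant multiple of $e^{2\pi iy}$, so it has $\rho\le C/s^2$. For large $s$, Lemma 6.2 shows that it equals $\gamma_{2\pi g}$, with $g\in V$ and $\|g\|\le C/s^2$. Thus
$$Y=y-g-b$$
is conserved and integer valued, for some constant $b$ with $|b|\le1/2$. Since $Y-1_A$ is an integer, $|b|\le|y-g-1_A|$ almost surely. It follows that $\|Y-1_A\|\le C/s^2$. Using integrality again,
$$E|Y-1_A|\le\|Y-1_A\|^2\le C/s^4 .$$
So, for large $s$, the function $Y$ is nonconstant, and both $EY$ and $\mu\{Y\ne0\}$ are at most $2/s^2$.

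It remains to show that $F=\{Y<0\}$ is null. Put $p=\mu(F)$, so that $p\le C/s^4$. The indicator of $\{S_mY<0\}$ is $\mathcal F_m$-measurable. It equals $S_m1_F$ unless $Y(X_i)<0$ and $Y(X_j)\ne0$ for some $i\ne j$. Hence
$$m(1-\beta)\|1_F^\perp\|^2\le\|(I-E_m)S_m1_F\|^2\le Cp/s^2 .$$
On the other hand, for a unit vector $f'\in V$, Hölder's inequality and Lemma 6.1(a) give
$$(Ef'1_F)^2\le\|f'^2\|\,p^{3/2}\le Cp/s .$$
Adding the two components of $1_F-p$ gives $p(1-p)\le Cp/s$. For large $s$, this forces $p=0$. □

Put $l=m(m-1)$. Write "vol" or $d\gamma$ for Haar measure on $\hat G$, and normalize Haar measure on $G$ so that Fourier inversion holds. Let $\omega(d\gamma)=|a(\gamma)|^{2l}d\gamma$.

**Lemma 6.4:** *The measure $\omega$ is finite. There is a constant $c_1>0$ such that*
$$\omega(U_r)\le C(r/r_0)^C\operatorname{vol}(U_{r_0})\qquad\text{whenever } 0<r_0\le c_1\text{ and }r\ge r_0 .$$

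*Proof:* The first step is a doubling inequality. Let $r\le c_1$, with $c_1$ small. Consider a family in $U_r$ with $\rho(\gamma/\gamma')>r/2$ for all distinct members. In the notation of Lemma 6.1(b),
$$r/2<\rho(\gamma/\gamma')\le\|u-u'\|\le\|v-v'\|+Cr^2 .$$
So the vectors $v$ are $r/4$-separated, and they lie in a ball of radius $2r$ in real dimension $2d$. There are at most $17^{2d}$ of them. Taking a maximal family gives
$$\operatorname{vol}(U_r)\le17^{2d}\operatorname{vol}(U_{r/2})\qquad\text{for } r\le c_1 .\tag{6.1}$$
In view of (6.1), it is enough to prove that $\omega$ is finite and that
$$\omega(\hat G)\le C\operatorname{vol}(U_{c_1}).\tag{6.2}$$

Let $p_j$ be the density of $H_j$ for $j\ge m$, and put $D=d+1$. Take $m$ independent blocks of $m$ observations. Let $Z$ be the sum of $h$ over the first members of the blocks, and $Z'$ the sum over the other $l$ observations. One plus the chi-square information is multiplicative over independent pairs, and it does not increase when either variable is replaced by a function of itself. For the pair $(Z,Z+Z')$, this gives
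$$E\,\frac{p_l(Z')}{p_{l+m}(Z+Z')}\le(1+D/m)^m\le e^D .$$
Put $R=(\int\sqrt{p_m})^2$. By the Cauchy–Schwarz inequality, $E[1/p_{l+m}(Z+z')]\ge R$ for every $z'$. So
$$R\int p_l^2\le e^D.\tag{6.3}$$
Both factors are therefore finite, and $\omega$ is finite by Plancherel's theorem.

Next, put $\xi_j=p_j(H_j)$. Then $E\xi_m^{-1/2}=\sqrt R$, and for $j>m$,
$$E(\xi_{j-1}/\xi_j)=1+D_j/j\le1+D/j .$$
Write $\log(1/\xi_n)$ as $\log(1/\xi_m)$ plus the sum of the terms $\log(\xi_{j-1}/\xi_j)$. Each term has an integrable positive part. Jensen's inequality, applied term by term, gives
$$E\log(1/\xi_n)\le\log R+D\log n .$$
By Jensen's inequality once more, $\int p_n^2=E\xi_n\ge1/(Rn^D)$. Combine this with (6.3) and Plancherel's theorem. For $n\ge l$,
$$\omega(\hat G)\le(en)^D\int|a|^{2n}d\gamma\le(en)^D\big[\operatorname{vol}(U_{c_1})+(1-c_1^2)^{n-l}\omega(\hat G)\big].$$
Choose $n$ with $(en)^D(1-c_1^2)^{n-l}\le1/2$. This proves (6.2). □

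**Lemma 6.5:** *There is a constant $K_0$ such that, if $n\ge K_0\sigma^2$, then $\sup p_j\le Cp_n(t)$ for all central $t$ and all $j\ge n/2$.*

*Proof:* By Lemma 6.4 and Fourier inversion, $p_j$ has a continuous version for $j\ge2l$. By Lemma 6.1(a), for $g\in V$,
$$\big|Ee^{ig}-1+\|g\|^2/2\big|\le E|g|^3/6\le C\sigma\|g\|^3.\tag{6.4}$$
Put $r_0=c/\sigma$. Here the constant $c\le\min(c_0,c_1)$ is so small that $|Ee^{ig}|\le e^{-\|g\|^2/4}$ for $\|g\|\le6r_0$.

Let $O$ be the ball of radius $3r_0$ in $V$. The homomorphism $g\mapsto\gamma_g$ is one-to-one on $O$. By Lemma 6.2, it is open, and the image of $O$ contains $U_{r_0}$. Normalize Haar measure on $\hat G$ to agree with Lebesgue measure on $O$. The normalization does not affect the ratio $p_j/p_n$. Now $\operatorname{vol}(U_{r_0})\le Cr_0^d$.

Take $K_0\ge\max(8l,c^{-2})$. For $j\ge n/2$, we have $|a|^j\le e^{-n\rho^2/8}|a|^{2l}$. Splitting into dyadic shells and using Lemma 6.4,
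$$\int_{\rho>r_0}|a|^jd\gamma\le\sum_{i\ge0}e^{-4^inr_0^2/8}\,\omega(U_{2^{i+1}r_0})\le Cn^{-d/2}(nr_0^2)^{d/2}e^{-nr_0^2/8}.\tag{6.5}$$
The integral of $|a|^j$ over the image of $O$ is at most $\int_Ve^{-j\|g\|^2/4}dg$. Hence $\sup p_j\le Cn^{-d/2}$.

For the lower bound, use $p_n(t)=\int a(\gamma)^n\overline{\gamma(t)}\,d\gamma$. Since $t$ is central, the integrand at $\gamma_g$ is $(Ee^{ig})^n$. So the image of $O$ contributes
$$n^{-d/2}\int_{\sqrt n\,O}(Ee^{ig/\sqrt n})^n\,dg .$$
By (6.4) and dominated convergence, the last integral tends to $(2\pi)^{d/2}$ as $n/\sigma^2\to\infty$. The convergence is uniform over all systems with the given $m,d,\beta$. By (6.5), the rest of $\hat G$ contributes $o(n^{-d/2})$, with the same uniformity. So $p_n(t)\ge n^{-d/2}/2$ when $K_0$ is large. □

*Proof of Proposition 5.1:* Continuity of $p_j$ for $j\ge2l$ was noted above. If $n\ge K_0\sigma^2$, then Lemma 6.5 gives (a). Otherwise $\sigma^2>n/K_0$. When $n\ge K$ and $K$ is large, this implies $s\ge s_0$ and $s^2\ge n/(4K_0)$. Lemma 6.3 then gives a function $Y$ with $EY\le8K_0/n$, and (b) holds. □
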